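\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\m}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{When is the superlinear convergence of Newton's method\\ independent of the Riemannian metric?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton's method converges superlinearly to a singularity of a vector field on a Riemannian manifold if the covariant derivative is continuous there and its value $A$ is invertible. The known estimate involves the modulus of continuity at the singularity and a constant measuring the spread of geodesics. We prove that the modulus and $A$ alone determine a superlinear rate if and only if $A$ is a multiple of the identity or the dimension is at most two. On surfaces we find the exact metric-independent order for H\"older moduli. For a Lipschitz modulus it is $2$, unless $\det A>0$ and the condition number $\kappa$ of $A$ is at least $2$, in which case it is $1+1/\kappa$. In higher dimensions, whatever modulus is prescribed, the method can cycle arbitrarily close to the minimizer of a strongly convex function with $\kappa\geq 3$. We also show that the spreading constant cannot be removed from the convergence radius known under the radial Lipschitz condition.
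\end{abstract}

\section{Introduction}
Many equations and optimization problems with smooth constraints amount to finding a singularity $p_*$ of a vector field $X$ on a Riemannian manifold, and Newton's method is the basic fast algorithm for this task; see \cite{Smith1994,Adler2002,Absil2008}. Its local analysis usually has two parts. One first shows that the Newton step at $p$ is close to the tangent vector that leads from $p$ to $p_*$. One then passes from vectors to points by means of a constant $K_{p_*}$, introduced by Dedieu, Priouret and Malajovich \cite{Dedieu2003}, which bounds the ratios $d(\exp_qu,\exp_qv)/\|u-v\|$ for $q$ near $p_*$ and short vectors $u,v$. This constant appears in the convergence radius under a majorant condition along the geodesics issuing from $p_*$ \cite{Ferreira2012,Bittencourt2013}, and in the quadratic estimate under a Lipschitz condition at $p_*$ \cite[Theorem 2]{Bortoloti2018}. Results free of curvature are known when the variation of $\nabla X$ is also controlled along geodesics that miss $p_*$; see \cite{Ferreira2002,Alvarez2008,LiWang2008} for Kantorovich-type theorems and \cite{Wang2011} for convergence balls.

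Fernandes, Ferreira and Yuan \cite{Fernandes2016} obtained superlinear convergence assuming only that $A=\nabla X(p_*)$ is invertible and that $\nabla X$ is continuous at $p_*$. Their argument rests on the quantity
\begin{equation}\label{eq:E}
E(q):=P_{qp_*}\nabla X(q)P_{p_*q}-\nabla X(p_*),
\end{equation}
where $P$ is parallel transport along the geodesic between $p_*$ and $q$. If $\|E(q)\|\leq\omega(d(q,p_*))$, where $\omega$ is a modulus of continuity, the proof of \cite[Lemma 4]{Fernandes2016} shows that the Newton iterate $N_X(p)$ satisfies
\begin{equation}\label{eq:known}
d(N_X(p),p_*)\leq 4K_{p_*}\|A^{-1}\|\,\omega(r)\,r,\qquad r=d(p,p_*),
\end{equation}
for small $r$. Since $E$ is built from the connection, a bound on $E$ restricts the metric as well as the vector field. It is therefore natural to ask whether $\omega$ already contains the geometric information that the method needs. In other words, is there a superlinear estimate that depends only on $A$ and $\omega$?

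We have not found this question in the literature, and we answer it for every $A$. Such an estimate exists if and only if $A$ is scalar or the dimension $n$ is at most two. Even then it need not have the form \eqref{eq:known}. For $\omega(r)=Lr$ and $\kappa=\|A\|\|A^{-1}\|$, the best order of convergence that holds with constants independent of the manifold is as follows.
\begin{center}
\begin{tabular}{l|l}
derivative at the singularity & order\\ \hline
$A$ scalar, any $n$ & $2$\\
$n=2$, and $\det A<0$ or $\kappa<2$ & $2$\\
$n=2$, $\det A>0$ and $\kappa\geq2$ & $1+1/\kappa$\\
$n\geq3$, $A$ not scalar & no superlinear estimate
\end{tabular}
\end{center}
In particular, the order drops from $2$ to $3/2$ at $\kappa=2$. If $n\geq3$ and $A$ is symmetric, and is either indefinite or has $\kappa\geq3$, there is not even a convergence ball whose radius depends only on $A$ and $\omega$. A further example shows that $K_{p_*}$ cannot be removed from the theorem of Ferreira and Silva \cite{Ferreira2012} either. All our examples are smooth and complete, with infinite injectivity radius at $p_*$.

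Section 2 fixes the notation and gives two elementary estimates. Section 3 proves the metric-independent rates and their optimality. Section 4 treats dimensions three and higher, and Section 5 contains some closing comments.

\section{Basic definitions and auxiliary results}
For the Riemannian geometry used below we refer to \cite{doCarmo1992,Sakai1996}. Manifolds are smooth, connected, complete and of finite dimension $n$. We write $d$ for the distance, $B_r(p)$ for the open ball, $i_p$ for the injectivity radius at $p$ and $\nabla$ for the Levi-Civita connection. The Euclidean norm is $|\cdot|$.

Let $A$ be an invertible real $n\times n$ matrix and $\kappa:=\|A\|\|A^{-1}\|$. We call $A$ {\it scalar} if it is a real multiple of the identity. A {\it problem of type $A$} is a triple $(\m,X,p_*)$, where $X$ is a $C^1$ vector field on an open set $\Omega\subset\m$, $X(p_*)=0$, and $\nabla X(p_*)$ has matrix $A$ in some orthonormal basis. We use that basis to identify $T_{p_*}\m$ with $\R^n$. Where $\nabla X(p)$ is invertible, the {\it Newton step} and the {\it Newton iterate} are
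$$
S_X(p):=-\nabla X(p)^{-1}X(p),\qquad N_X(p):=\exp_pS_X(p).
$$
For $0\leq\alpha\leq1$ and $0<L,R<\infty$, let ${\cal C}(A,\alpha,L,R)$ be the class of problems of type $A$ such that $R\leq i_{p_*}$, $B_R(p_*)\subset\Omega$ and
$$
\|E(q)\|\leq L\,d(q,p_*)^\alpha,\qquad\forall~q\in B_R(p_*)\setminus\{p_*\}.
$$
No bound on the curvature is imposed.

\begin{remark}\label{re:scale}
Multiplying the metric by a positive constant rescales distances and leaves $\nabla X$, $\|E\|$ and $N_X$ unchanged. Also, suppose that for a metric on $\R^n$ all the rays $t\mapsto tu$, $|u|=1$, are unit speed geodesics. Then $\exp_0$ is the identity, so the metric is complete by the Hopf--Rinow theorem, $i_0=\infty$ and $d(x,0)=|x|$.
\end{remark}

The first lemma is the part of \eqref{eq:known} that takes place in a tangent space. We denote by $\partial_r$ the unit radial field around $p_*$.

\begin{lemma}\label{le:step}
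Let $p=\exp_{p_*}(ru)$, with $|u|=1$ and $0<r<i_{p_*}$. Assume that the radial segment from $p_*$ to $p$ lies in $\Omega$ and that $\|E\|\leq\varepsilon\leq1/(2\|A^{-1}\|)$ on it. Then $\nabla X(p)$ is invertible, and
$$
|P_{pp_*}X(p)-rAu|\leq\varepsilon r,\qquad \|S_X(p)+r\partial_r\|\leq4\|A^{-1}\|\varepsilon r .
$$
\end{lemma}
\begin{proof}
Let $x(t)$ be the transport of $X(\exp_{p_*}tu)$ to $p_*$. Then $x(0)=0$ and $x'=(A+E)u$, which gives the first inequality. By Banach's lemma, $\|(A+E(p))^{-1}\|\leq2\|A^{-1}\|$. Finally, the vector $(A+E(p))(P_{pp_*}S_X(p)+ru)=r(A+E(p))u-x(r)$ has norm at most $2\varepsilon r$.
\end{proof}

A scalar operator commutes with parallel transport along every curve. If $\nabla X$ is nearly scalar, we can therefore follow $X$ along the Newton geodesic itself, as in the Kantorovich analysis of \cite{Ferreira2002}.

\begin{lemma}\label{le:scalar}
Let $r=d(p,p_*)>0$, $2r\leq i_{p_*}$ and $B_{2r}(p_*)\subset\Omega$. If $\|\lambda\nabla X-I\|\leq\eta\leq1/4$ on $B_{2r}(p_*)$ for some $\lambda\in\R$, then
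$$
d(N_X(p),p_*)\leq\frac{2\eta(1+\eta)}{(1-\eta)^2}\,r .
$$
\end{lemma}
\begin{proof}
We may take $\lambda=1$. Integration along radial geodesics gives
$$
(1-\eta)d(q,p_*)\leq\|X(q)\|\leq(1+\eta)d(q,p_*),\qquad q\in B_{2r}(p_*).
$$
Hence $v=S_X(p)$ satisfies $\|v\|\leq(1+\eta)r/(1-\eta)$. Let $\gamma(t)=\exp_p(tv)$, $0\leq t\leq1$, and let $y(t)$ be the transport of $X(\gamma(t))$ to $p$ along $\gamma$. As long as $\gamma$ stays in $B_{2r}(p_*)$, both $y'(t)$ and $y'(0)=-X(p)$ lie within $\eta\|v\|$ of $v$. Thus
$$
(1-\eta)d(\gamma(t),p_*)\leq\|y(t)\|\leq(1-t)\|X(p)\|+2\eta t\|v\|\leq(1+\eta)r .
$$
So $d(\gamma(t),p_*)\leq5r/3$, the geodesic never leaves the ball, and we may put $t=1$.
\end{proof}

\section{Superlinear convergence independent of the metric}
This section determines the rate when $A$ is scalar or $n=2$. The relevant exponent is
$$
\beta=\beta(A,\alpha):=\begin{cases}1/\kappa,&\text{if $n=2$, $\det A>0$ and $\kappa\geq1+\alpha$},\\ 1,&\text{otherwise.}\end{cases}
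$$
On a surface, we will read the hypothesis on $\nabla X$ as a differential equation for the metric. This point of view is familiar from the almost rigidity theorems of Cheeger and Colding \cite{Cheeger1996}, where a Hessian is nearly scalar and the Ricci curvature is bounded below. Here neither property is available.

Let $n=2$. By the singular value decomposition, in a suitable orthonormal basis $A$ is the product of a positive number, a rotation and $\diag(1,k)$, where $k=\pm\kappa$ has the sign of $\det A$. Rotation by a constant angle is a parallel tensor on the disc $B_R(p_*)$. Applying it to $X$, or multiplying $X$ by a nonzero constant, does not change $N_X$ and multiplies $\|E\|$ by a constant. We may thus assume that
\begin{equation}\label{eq:normal}
A=\diag(1,k),\qquad |k|=\kappa .
\end{equation}
The case $k=1$ is covered by Lemma~\ref{le:scalar}.

{\it In the next three lemmas we fix a problem in ${\cal C}(A,\alpha,L,R)$ satisfying \eqref{eq:normal} with $k\neq1$, and a radius $0<r_0<R$. We put $\omega=\omega(r)=Lr^\alpha$ and $\varepsilon=\omega(r_0)$, and assume that $\varepsilon$ is small in terms of $k$ and $\alpha$. The constants $C$, and those implied by $O(\cdot)$, depend only on $k$ and $\alpha$.}

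In geodesic polar coordinates the metric is $dr^2+J(r,\varphi)^2d\varphi^2$, with $J>0$. Put $D:=J/r-1$. Since the metric is smooth, $D/r^2$ is bounded near $r=0$, although not uniformly over the class. Identify $\R^2$ with $\mathbb C$, put $u=e^{i\varphi}$, and define real functions $a,b$ of $\varphi$ by $a+ib=A(iu)/(Au)$. Explicitly,
$$
a=\frac{(k^2-1)\sin\varphi\cos\varphi}{\cos^2\varphi+k^2\sin^2\varphi},\qquad
b=\frac{k}{\cos^2\varphi+k^2\sin^2\varphi},
$$
and consequently, wherever the right hand sides are defined,
\begin{equation}\label{eq:ab}
b=\frac1k+\frac{\cot\varphi}{k}\,a,\qquad b=k-(k\tan\varphi)\,a .
\end{equation}
Subscripts $r$ and $\varphi$ denote partial derivatives.

\begin{lemma}\label{le:structure}
There is a complex $C^1$ function $z$ on $\{0<r\leq r_0\}$ such that $|z|+r|z_r|\leq C\omega$ and
\begin{equation}\label{eq:structure}
z_\varphi+i(J_r-1)=(a+ib)D+O(\omega)(1+D).
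\end{equation}
\end{lemma}
\begin{proof}
Represent tangent vectors by complex numbers through radial parallel transport. Then $\partial_r$ becomes $u$ and $\partial_\varphi$ becomes $Jiu$. Since $\nabla_{\partial_\varphi}\partial_r$ becomes $J_riu$, the operators $\nabla_{\partial_r}$ and $\nabla_{\partial_\varphi}$ become
\begin{equation}\label{eq:connection}
\partial_r\qquad\text{and}\qquad\partial_\varphi+i(J_r-1).
\end{equation}
The function $x$ that represents $X$ therefore satisfies
$$
x_r=Au+O(\omega),\qquad x_\varphi+i(J_r-1)x=J\big(A(iu)+O(\omega)\big).
$$
By Lemma~\ref{le:step} and $|Au|\geq1$, we can write $x=r(Au)e^z$ with $z=O(\omega)$. Dividing the two equations by $x$, we obtain $rz_r=O(\omega)$ and
$$
a+ib+z_\varphi+i(J_r-1)=(1+D)(a+ib+O(\omega)).\qedhere
$$
\end{proof}

We have no bound for $z_\varphi$, so \eqref{eq:structure} does not control $D$ pointwise. It does control angular averages of $D$, except possibly near the directions $\varphi=0,\pi$. We call a $2\pi$-periodic Lipschitz function $G$ {\it admissible} if either $k<1+\alpha$, or $G$ vanishes wherever $\sin^2\varphi\leq1/(\kappa+1)$.

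\begin{lemma}\label{le:average}
Let $G$ be admissible, $\varphi_0\in\R$ and $Q_G(r,\varphi):=\int_{\varphi_0}^{\varphi}G(\psi)D(r,\psi)\,d\psi$. Then
$$
|Q_G|+r|\partial_rQ_G|\leq C\big(\|G\|_\infty+\|G'\|_\infty\big)\varepsilon,\qquad 0<r\leq r_0,\quad\varphi_0\leq\varphi\leq\varphi_0+2\pi .
$$
\end{lemma}
\begin{proof}
The points where $\sin^2\varphi=1/(\kappa+1)$ divide the circle into four closed arcs. Set $\lambda=1/k$ on the two arcs containing $\pm\pi/2$, and $\lambda=k$ on the other two. By \eqref{eq:ab}, on each arc $b=\lambda+ga$ for a smooth function $g$. As $1/k<1$, we have $\lambda<1+\alpha$ on every arc on which $G$ is not identically zero.

Let ${\cal I}$ be a subinterval of such an arc and $F(r):=\int_{\cal I}D\,d\varphi$. Since $J_r-1=D+rD_r$, the real and imaginary parts of \eqref{eq:structure} combine to give
$$
rD_r=(\lambda-1)D+g\re z_\varphi-\im z_\varphi+O(\omega)(1+D).
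$$
Integrate over ${\cal I}$, treating the terms with $z_\varphi$ by parts. Because $1+D>0$, the last term contributes at most $C\omega(|{\cal I}|+F)$ in absolute value. Hence
\begin{equation}\label{eq:F}
|rF'-(\lambda-1)F|\leq C\omega(r)(1+|F|).
\end{equation}
Both $F$ and $r^{1-\lambda}F$ tend to zero with $r$, since $\lambda<2$. So, as long as $|F|\leq1$ on $(0,r]$,
$$
|F(r)|\leq2C\int_0^r\Big(\frac rs\Big)^{\lambda-1}Ls^\alpha\,\frac{ds}{s}=\frac{2C\,\omega(r)}{1+\alpha-\lambda}.
$$
For small $\varepsilon$ the right hand side is below $1/2$, so the estimate holds on all of $(0,r_0]$. By \eqref{eq:F} we get $|F|+r|F'|\leq C\varepsilon$, uniformly in ${\cal I}$. Integrating by parts against $G$ on each arc finishes the proof.
\end{proof}

The next lemma takes over the role of $K_{p_*}$.

\begin{lemma}\label{le:geodesic}
Let $\gamma$ be a unit speed geodesic with $d(\gamma(0),p_*)=r_0$, whose initial velocity makes an angle at most $8\varepsilon$ with $-\partial_r$. Then $d(\gamma(r_0),p_*)\leq C\varepsilon^\beta r_0$.
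\end{lemma}
\begin{proof}
Along $\gamma$ write $\dot r=-\cos\theta$ and $J\dot\varphi=\sin\theta$, and let $\varphi_0=\varphi(0)$. The reflection $\varphi\mapsto-\varphi$ preserves \eqref{eq:normal}, so we may assume $0\leq\theta(0)\leq8\varepsilon$. The velocity is represented by $-e^{i(\varphi-\theta)}$, and \eqref{eq:connection} gives
$$
\dot\theta=J_r\dot\varphi=(J_r/J)\sin\theta .
$$
We work on an initial interval on which $r>0$, $\theta\leq1$ and $\varphi\leq\varphi_0+2\pi$. There $\theta\geq0$, $\dot\varphi\geq0$ and $r$ decreases. Note that $(1+D)\dot\varphi=\sin\theta/r$. Thus the imaginary part of \eqref{eq:structure}, together with $rz_r=O(\varepsilon)$, yields
\begin{equation}\label{eq:theta}
\frac{d}{dt}(\theta+\im z)=(1-b)\dot\varphi+\frac{b\sin\theta+O(\varepsilon)}{r}.
\end{equation}
Similarly, for an admissible $G$ depending only on $k$ and $\alpha$, Lemma~\ref{le:average} yields
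\begin{equation}\label{eq:Q}
\frac{d}{dt}Q_G=-G\dot\varphi+\frac{G\sin\theta+O(\varepsilon)}{r}.
\end{equation}

Let $G_0:=\max\{1-b,0\}$. This function is not identically zero, since $b(\pi/2)=1/k<1$. It is admissible, since for $k>1$ the inequality $b\geq1$ is equivalent to $\sin^2\varphi\leq1/(k+1)$. Take $G=1-b$ if $k<1+\alpha$, and $G=G_0$ otherwise. With $\nu:=1/\beta$, in both cases $G\geq1-b$ and $b+G\leq\nu$. Adding \eqref{eq:theta} and \eqref{eq:Q}, we see that $y:=\theta+\im z+Q_G$ satisfies
$$
|y-\theta|\leq C\varepsilon,\qquad\dot y\leq(\nu\sin\theta+C\varepsilon)/r .
$$
Use $\tau=\log(r_0/r)$ as parameter. As $\tan\theta\leq\theta+\theta^3$ on $[0,1]$, we have $dy/d\tau\leq\nu y+\nu\theta^3+C\varepsilon$. Therefore, for a constant $C_0\geq8$,
\begin{equation}\label{eq:gronwall}
\theta(\tau)\leq e^{\nu\tau}\Big(C_0\varepsilon+\nu\int_0^\tau e^{-\nu s}\theta(s)^3ds\Big).
\end{equation}
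Moreover, \eqref{eq:Q} applied to $G_0$ gives
\begin{equation}\label{eq:winding}
\int_{\varphi_0}^{\varphi(\tau)}G_0\,d\psi\leq C\varepsilon+C\int_0^\tau(\theta+\varepsilon)\,ds .
\end{equation}

Put $\Lambda=C_0+1$ and choose $\delta>0$ with $2\Lambda\delta\leq1$ and $4\Lambda^3\delta^2\leq1$. For $\varepsilon<\delta$ define $\tau_1$ by $\varepsilon e^{\nu\tau_1}=\delta$. Suppose that $\theta\leq2\Lambda\varepsilon e^{\nu\tau}$ and $\varphi\leq\varphi_0+2\pi$ on an initial part of $[0,\tau_1]$. Then \eqref{eq:gronwall} improves the first bound to $\theta\leq\Lambda\varepsilon e^{\nu\tau}$. The right hand side of \eqref{eq:winding} is at most $C\Lambda\delta$, which is less than $\int_0^{2\pi}G_0$ if $\delta$ is small in terms of $k$ and $\alpha$. So the second bound is strict. By continuity, $\theta\leq\Lambda\varepsilon e^{\nu\tau}$ on all of $[0,\tau_1]$.

Hence $\gamma$ reaches the radius $r_1=r_0e^{-\tau_1}=(\varepsilon/\delta)^\beta r_0$ at some time $t_1$. Since $\sec\theta-1\leq\theta^2$ on $[0,1]$,
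$$
0\leq t_1-(r_0-r_1)\leq\Lambda^2\varepsilon^2r_0\int_0^{\tau_1}e^{(2\nu-1)\tau}d\tau\leq\Lambda^2\delta^2r_1\leq r_1 .
$$
We conclude that $d(\gamma(r_0),p_*)\leq r_1+|t_1-r_0|\leq2r_1$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{th:upper}
Assume that $A$ is scalar or that $n=2$, and let $0\leq\alpha\leq1$. There are $C,\varepsilon_0>0$, depending only on $A$ and $\alpha$, with the following property. If $(\m,X,p_*)\in{\cal C}(A,\alpha,L,R)$, $0<r=d(p,p_*)\leq R/2$ and $Lr^\alpha\leq\varepsilon_0$, then $N_X(p)$ is defined and
\begin{equation}\label{eq:main}
d(N_X(p),p_*)\leq C\,(Lr^\alpha)^{\beta}\,r\leq r/2 .
\end{equation}
In particular, the Newton sequence starting at $p$ is well defined and converges to $p_*$.
\end{theorem}
\begin{proof}
If $A$ is scalar, or $k=1$ in \eqref{eq:normal}, apply Lemma~\ref{le:scalar} with $\eta=\|A^{-1}\|L(2r)^\alpha$. Otherwise assume \eqref{eq:normal} and put $\varepsilon=Lr^\alpha$. By Lemma~\ref{le:step}, the vector $S_X(p)$ makes an angle at most $8\varepsilon$ with $-\partial_r$, and its length differs from $r$ by at most $4\varepsilon r$. Lemma~\ref{le:geodesic} then gives $d(N_X(p),p_*)\leq C\varepsilon^\beta r+4\varepsilon r$, which implies the first inequality. The second holds after decreasing $\varepsilon_0$, and the last assertion follows by induction.
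\end{proof}

Taking $\alpha=0$ and $R=2d(p_j,p_*)$ at the $j$-th step, we obtain a rate for an arbitrary modulus.

\begin{corollary}\label{co:modulus}
Let $(\m,X,p_*)$ be a problem of type $A$, with $A$ scalar or $n=2$. Let $R\leq i_{p_*}$ and $B_R(p_*)\subset\Omega$, and put $\omega(t):=\sup_{B_t(p_*)}\|E\|$ for $0<t\leq R$. If $0<2d(p_0,p_*)\leq R$ and $\omega(2d(p_0,p_*))\leq\varepsilon_0$, then the sequence $p_{j+1}=N_X(p_j)$ converges to $p_*$ and, as long as $p_j\neq p_*$,
$$
d(p_{j+1},p_*)\leq C\,\omega\big(2d(p_j,p_*)\big)^{\beta(A,0)}\,d(p_j,p_*).
$$
Here $C$ and $\varepsilon_0$ depend only on $A$.
\end{corollary}

The exponent $1/\kappa$ comes from a simple model. For the metric $dr^2+r^{2\kappa}d\sigma^2$, the Hessian of $r^2/2$ is $\diag(1,\kappa)$. By Clairaut's relation, a geodesic leaving $r=1$ at an angle $\varepsilon$ to $-\partial_r$ stays in $\{r^\kappa\geq\sin\varepsilon\}$. We now show that, when $\kappa>1$ and $\kappa\geq1+\alpha$, an arbitrarily wide sector of this model can be inserted along a ray of the plane at an arbitrarily small cost in $L$.

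\begin{theorem}\label{th:sharp}
Estimate \eqref{eq:main} is optimal. Precisely, for $A$ and $\alpha$ as in Theorem~\ref{th:upper} there are $c_1,\varepsilon_1>0$ such that, whenever $0<r_0\leq R/2$ and $Lr_0^\alpha\leq\varepsilon_1$, some problem in ${\cal C}(A,\alpha,L,R)$ has a point $p$ with
$$
d(p,p_*)=r_0,\qquad d(N_X(p),p_*)\geq c_1(Lr_0^\alpha)^\beta r_0 .
$$
One can take $X$ smooth and $i_{p_*}=\infty$, and one can take $X$ to be a gradient if $A$ is symmetric.
\end{theorem}
\begin{proof}
By Remark~\ref{re:scale} let $r_0=1$. For each small $\varepsilon$ it suffices to find a problem with $\|E\|\leq C_1\varepsilon r^\alpha$ on $B_R(p_*)$ and $d(N_X(p),p_*)\geq\varepsilon^\beta/C_1$, where $r$ is the distance to $p_*$ and $C_1$ depends only on $A$.

If $\beta=1$, take Euclidean space and $X(x)=Ax+\varepsilon\grad B(x)$, where $B$ is smooth, supported in $B_{1/2}(p)$ and equal to $\langle x,p\rangle$ near $p$. Then $N_X(p)=-\varepsilon A^{-1}p$. It remains to treat $A=\diag(1,\kappa)$ with $\kappa>1$ and $\kappa\geq1+\alpha$.

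{\it The metric.} Put $m=10/\varepsilon$ and let $h>0$ be a small parameter, chosen last. In this proof the constants in $O(\cdot)$ may depend on $\kappa$, $m$ and $R$, but not on $h$, and the estimates refer to $0<r\leq R$. Fix a smooth nondecreasing function $\xi$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$, and set
$$
w(r):=mr^\kappa\xi(h\log r),\qquad q(r):=rw'-\kappa w=mhr^\kappa\xi'(h\log r).
$$
Then $r^jw^{(j)}=O(r^\kappa)$ and $r^jq^{(j)}=O(hr^\kappa)$ for $j=0,1,2$. Let $\chi(\varphi)$ be a smooth even function on the circle, supported in $[-h,h]$, with $0\leq\chi\leq1/h$, $\int\chi=1$ and $\chi=1/h$ on $[-h/4,h/4]$. Give $\R^2$ the metric
$$
dr^2+J^2d\varphi^2,\qquad J:=r+w\chi .
$$
It is Euclidean near $p_*=0$, and Remark~\ref{re:scale} applies to it. Since $q\chi=O(r^\kappa)$ and $J\geq r$,
\begin{equation}\label{eq:Jr}
0<\frac{J_r}{J}\leq\frac\kappa r+\frac{q\chi}{rJ}=O(1/r).
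\end{equation}

{\it The function.} Put $s=(\kappa-1)\sin\varphi\cos\varphi$ and $c=1+(\kappa-1)\sin^2\varphi$. In the basis $(u,iu)$, the matrix $A$ has diagonal entries $c$ and $s'+c$, and off-diagonal entries $s$. Define
$$
H(\varphi):=\int_0^\varphi\Big(\chi-\frac1{2\pi}\Big)d\psi,\qquad y:=rs-qH,\qquad f:=\frac{r^2}2+\int_0^\varphi Jy\,d\psi .
$$
The function $Jy$ is odd and periodic in $\varphi$, so $f$ is well defined. We have $f=r^2c/2+F$, where
$$
F=rw\int_0^\varphi\chi s-rq\int_0^\varphi H-qw\int_0^\varphi\chi H .
$$
Near the origin $F=0$ and $f(x)=\langle Ax,x\rangle/2$. The first integral is $O(h)$ and the other two are $O(1)$, so $r^j\partial_r^jF=O(hr^{\kappa+1})$ for $j=0,1,2$.

In the radially parallel frame $(\partial_r,\partial_\varphi/J)$ we have $\grad f=(f_r,y)$. Hence $\Hess f$ has diagonal entries $f_{rr}$ and $(y_\varphi+J_rf_r)/J$, and off-diagonal entries $y_r$. Now $f_{rr}-c=F_{rr}$ and $y_r-s=-q'H$. Using $rw'=\kappa w+q$, we also find
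$$
y_\varphi+J_rf_r-J(s'+c)=\frac q{2\pi}+J_rF_r+\chi\sin^2\varphi\,\big[(\kappa-1)q+(\kappa^2-1)w\big].
$$
By \eqref{eq:Jr} and $\chi\sin^2\varphi\leq h$, the field $\grad f$ has $\|E\|=O(hr^{\kappa-1})$. As $\kappa-1\geq\alpha$, this is at most $\varepsilon r^\alpha$ for small $h$.

{\it The Newton step.} In the sector $\{r\geq e^{-1/h},\,|\varphi|\leq h/4\}$ use the coordinate $\sigma=m\varphi/h\in[-m/4,m/4]$. The metric becomes
$$
dr^2+W(r)^2d\sigma^2,\qquad W(r)=r^\kappa+hr/m .
$$
Let $p$ be the point $(r,\sigma)=(1,0)$. Fix a smooth function $B(r,\sigma)$, supported in $[1/2,3/2]\times[-1,1]$ and equal to $\sigma$ near $p$, and let $X:=\grad(f+\varepsilon B)$. The norm of $\Hess B$ is bounded in terms of $\kappa$ alone, so $X$ has $\|E\|\leq C_1\varepsilon r^\alpha$. As $h\to0$,
$$
S_X(p)\longrightarrow-\begin{pmatrix}1&-\kappa\varepsilon\\-\kappa\varepsilon&\kappa\end{pmatrix}^{-1}\begin{pmatrix}1\\ \varepsilon\end{pmatrix}
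=\frac{-1}{\kappa-\kappa^2\varepsilon^2}\begin{pmatrix}\kappa(1+\varepsilon^2)\\(\kappa+1)\varepsilon\end{pmatrix}.
$$
So, for $\varepsilon$ small in terms of $\kappa$ and then $h$ small, $S_X(p)$ has length at most $2$, and the sine of its angle with $-\partial_r$ is at least $\varepsilon$.

Parametrize the Newton geodesic by arc length. While it stays in the sector, $W^2|\dot\sigma|$ is a constant which is at least $\varepsilon$, and $W|\dot\sigma|\leq1$. Hence $W\geq\varepsilon$ and $|\dot\sigma|\leq1/\varepsilon$. It follows that $|\sigma|\leq2/\varepsilon<m/4$ and, since $r\leq3$, that $r^\kappa\geq\varepsilon-3h/m\geq\varepsilon/2$. For small $h$ the geodesic therefore cannot leave the sector, and $d(N_X(p),p_*)\geq(\varepsilon/2)^{1/\kappa}$.
\end{proof}

\section{Dependence on the metric in dimension at least three}
When $n\geq3$, the metric can be changed in a direction orthogonal to both $\partial_r$ and $X$. We show that such a change can bend a geodesic while hardly affecting $E$. The device is a perturbation of small amplitude and high frequency, of the kind familiar from \cite{Nash1954}. Throughout this section $\langle\cdot,\cdot\rangle$, orthogonality and angles are Euclidean.

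\begin{lemma}\label{le:bend}
Let $c:[0,T]\to\R^n\setminus\{0\}$ be a smooth embedded curve with $|c'|=1$ and $\langle c'',Ac\rangle=0$. Assume that the support ${\cal K}$ of $c''$ lies in $(0,T)$, and that $c$, $Ac$, $c'$ are linearly independent on ${\cal K}$. Given $\varepsilon>0$ and a neighborhood $U$ of $c({\cal K})$ in $\R^n\setminus\{0\}$, there is a smooth metric $g$ on $\R^n$, Euclidean outside a compact subset of $U$, such that:
\begin{itemize}
\item[i)] $c$ and the rays $t\mapsto tu$, $|u|=1$, are unit speed geodesics of $g$;
\item[ii)] the field $X_0(x)=Ax$ satisfies $g(X_0,\cdot)=\langle X_0,\cdot\rangle$ and, with $p_*=0$, has $\|E\|\leq\varepsilon$ on $\R^n$.
\end{itemize}
\end{lemma}
\begin{proof}
Shrink $U$ so that it lies in a tubular neighborhood of the curve, and let $c(t(x))$ be the point of the curve nearest to $x\in U$. By the independence assumption, after shrinking again there is a smooth vector field $Z$ on $U$ with
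$$
\langle Z,x\rangle=\langle Z,Ax\rangle=0,\qquad\langle Z,c'(t(x))\rangle=1 .
$$
The function $s(x):=2\langle c''(t(x)),x-c(t(x))\rangle$ vanishes on the curve, where its Euclidean gradient is $2c''$. It also vanishes when $t(x)\notin{\cal K}$. Let $\xi$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For small $\delta>0$ put
$$
\psi(x):=\delta^2\sin\big(s(x)/\delta^2\big)\,\xi\big(|x-c(t(x))|^2/\delta^2\big),\qquad H:=\psi ZZ^{\top},\qquad g:=\langle(I+H)\,\cdot\,,\cdot\rangle .
$$
The matrix $H$ has compact support in $U$, and we extend it by zero. Since $ds(Ax)$ vanishes on the curve, it is $O(\delta)$ on this support. Hence, uniformly as $\delta\to0$,
\begin{equation}\label{eq:H}
H=O(\delta^2),\qquad dH=O(1),\qquad\partial_{X_0}H=O(\delta).
\end{equation}
Moreover $Hx=HAx=0$, which gives $g(X_0,\cdot)=\langle X_0,\cdot\rangle$.

The geodesic equation says that $\frac{d}{dt}[(I+H)\dot x]$ equals half the Euclidean gradient of $\psi\langle Z,\dot x\rangle^2$, taken with $\dot x$ fixed. Along $c$ we have $\psi=0$ and both sides equal $c''$. Along a ray we have $\langle Z,\dot x\rangle=0$ and both sides vanish. In both cases the speed is one. This proves i).

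The Christoffel symbols are given by
$$
2g(\Gamma(Y,V),W)=\langle(\partial_YH)V,W\rangle+\langle(\partial_VH)Y,W\rangle-\langle(\partial_WH)Y,V\rangle .
$$
Differentiating $HAx=0$ gives $(\partial_VH)X_0=-HAV$. Taking $Y=X_0$ and using \eqref{eq:H}, we obtain $\nabla X_0=A+O(\delta)$ in the standard coordinates. Differentiating $Hx=0$ gives $(\partial_VH)x=-HV$, so the last two terms cancel when $Y$ is radial. Thus a parallel unit field $V$ along a ray satisfies $(I+H)V'=-\frac12H'V$. In particular $V'=O(1)$, and
$$
\big(V+\tfrac12HV\big)'=-\tfrac12HV'=O(\delta^2).
$$
As the support of $H$ is bounded, radial parallel transport is $I+O(\delta^2)$. Therefore $E=O(\delta)$, which proves ii).
\end{proof}

The condition $\langle c'',Ac\rangle=0$ still allows the velocity to turn quickly around the axis $Ac$.

\begin{lemma}\label{le:turn}
Let $y$, $Ay$, $w$ be linearly independent, $|w|=1$ and $\eta>0$. There is a smooth unit speed curve $c:[0,\ell]\to\R^n$, with $\ell<\eta$, $c(0)=y$ and $c'(0)=w$, such that:
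\begin{itemize}
\item[i)] $c''$ vanishes near both ends, $\langle c'',Ac\rangle=0$, and $c$, $Ac$, $c'$ are linearly independent;
\item[ii)] $\langle c',e\rangle>0$ on $[0,\ell]$ for some fixed vector $e$;
\item[iii)] $\big|c'(\ell)-y/|y|\big|\leq|\angle(w,Ay)-\angle(y,Ay)|+\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply the Gram--Schmidt process to $Ay,y,w$ to obtain $e_1,e_2,e_3$. Let $\phi=\angle(w,Ay)\in(0,\pi)$ and
$$
V(\vartheta):=\cos\phi\,e_1+\sin\phi\,(\cos\vartheta\,e_2+\sin\vartheta\,e_3).
$$
Then $w=V(\vartheta_0)$ for some $\vartheta_0\in(0,\pi)$, and $|V(0)-y/|y||\leq|\phi-\angle(y,Ay)|$. Choose a smooth function $\vartheta:[0,1]\to(0,\pi)$, constant near both ends, with $\vartheta(0)=\vartheta_0$ and $\vartheta(1)<\eta/2$. Let $\Pi_x$ be the orthogonal projection onto $(Ax)^\perp$, and solve
$$
c''=\ell^{-1}\vartheta'(t/\ell)\,\Pi_c\big(e_3e_2^\top-e_2e_3^\top\big)\Pi_c\,c',\qquad c(0)=y,\quad c'(0)=w .
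$$
The matrix on the right is skew-symmetric and has range in $(Ac)^\perp$. So $|c'|=1$, $\langle c'',Ac\rangle=0$, and the solution exists on $[0,\ell]$ if $\ell<|y|$. As $\ell\to0$, we have $c(\ell s)\to y$ and $c'(\ell s)\to V(\vartheta(s))$, uniformly for $s\in[0,1]$. All the assertions follow for small $\ell$, with $e=e_3$.
\end{proof}

To state the second main result, put
$$
\mu(A):=\max_{|p|=1}\ \sin\angle(p,Ap).
$$
This number vanishes only when $A$ is scalar. For symmetric $A$ it equals $1$ if $A$ is indefinite, and it equals $(\kappa-1)/(\kappa+1)$ if $A$ is definite, by the Kantorovich inequality.

\begin{theorem}\label{th:higher}
Let $n\geq3$ and let $A$ be invertible and not scalar. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, $r>0$ and $0<\varrho<2\mu(A)$. There is a problem of type $A$, with $X$ smooth on $\m$, $i_{p_*}=\infty$ and
$$
\|E(q)\|\leq\omega(d(q,p_*)),\qquad\forall~q\neq p_*,
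$$
and there is a point $p_0$ with $d(p_0,p_*)=r$, such that
\begin{itemize}
\item[i)] $d(N_X(p_0),p_*)\geq\varrho\,r$.
\end{itemize}
If $A$ is symmetric, $X$ can be taken to be a gradient. If, in addition, $A$ is indefinite or $\kappa\geq3$, one can require instead of i) that
\begin{itemize}
\item[ii)] $N_X(p_0)\neq p_0$ and $N_X(N_X(p_0))=p_0$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose a unit vector $p$ such that $\sigma:=\sin\angle(p,Ap)$ equals $\mu(A)$ in case i), and $1/2$ in case ii). The latter is possible by continuity, since then $\mu(A)\geq1/2$ and the sine vanishes at eigenvectors. Let $\bar p:=2\Pi_pp$, with $\Pi_p$ as in the preceding proof. Then
$$
|\bar p|=2\sigma,\qquad|p-\bar p|=1,\qquad\langle\bar p,Ap\rangle=0,\qquad\langle\bar p,p\rangle=2\sigma^2>0 .
$$
So the segment $[p,\bar p]$ has a positive distance $2\delta_0$ from the origin, and $\angle(p-\bar p,Ap)=\angle(p,Ap)$. In case ii) we also have $|\bar p|=1$ and, by symmetry of $A$, $\langle p,A\bar p\rangle=0$. Hence in that case $\angle(\bar p-p,A\bar p)=\angle(\bar p,A\bar p)$.

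Because $n\geq3$ and $A$ is not scalar, the pairs $(y,\bar y)$ for which both $\{y,Ay,\bar y\}$ and $\{\bar y,A\bar y,y\}$ are linearly independent form the complement of a proper algebraic set. Take such a pair close to $(p,\bar p)$. Prolong the segment $[\bar y,y]$ beyond $y$ by the curve of Lemma~\ref{le:turn}, and in case ii) prolong it beyond $\bar y$ in the same way. The result is embedded, by item ii) of that lemma and because the prolongations are short. Parametrize it by arc length as $c:[0,T]\to\R^n$, starting at the end near $p$, and put
$$
p_0=c(0),\qquad p_1=c(T),\qquad v_0=Tc'(0),\qquad v_1=-Tc'(T).
$$
Let $\varepsilon>0$. By item iii) of Lemma~\ref{le:turn} and the equalities of angles above, we can arrange that $|c|>\delta_0$ and
$$
|p_0-p|<\varepsilon,\qquad|p_1-\bar p|<\varepsilon,\qquad|v_0+p_0|<\varepsilon,
$$
and in case ii) also that $|v_1+p_1|<\varepsilon$. Apply Lemma~\ref{le:bend}, with $U$ disjoint from $B_{\delta_0}(0)$ and from small balls around $p_0$ and $p_1$. For the resulting metric, $\exp_{p_0}v_0=p_1$ and $\exp_{p_1}v_1=p_0$.

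It remains to make $v_0$ the Newton step at $p_0$. Put $z=-A(p_0+v_0)$ and
$$
B:=\frac{zv_0^\top+v_0z^\top}{|v_0|^2}-\frac{\langle z,v_0\rangle\,v_0v_0^\top}{|v_0|^4}.
$$
This matrix is symmetric, $\|B\|=O(\varepsilon)$ and $(A+B)v_0=-Ap_0$. Add to $X_0(x)=Ax$ the gradient of
$$
\tfrac12\langle B(x-p_0),x-p_0\rangle\,\xi\big(|x-p_0|^2/\delta_1^2\big),
$$
where $\xi$ is the cutoff of Lemma~\ref{le:bend}. Take $\delta_1$ so small that the support avoids $B_{\delta_0}(0)$, $U$ and a neighborhood of $p_1$. The Hessian of this function is $O(\varepsilon)$ independently of $\delta_1$. The new field $X$ has $X(p_0)=Ap_0$ and $\nabla X(p_0)=A+B$, so $N_X(p_0)=p_1$. In case ii) make the same correction at $p_1$, which gives $N_X(p_1)=p_0$. If $A$ is symmetric, then $X$ is a gradient by item ii) of Lemma~\ref{le:bend}.

We now have $E=0$ on $B_{\delta_0}(0)$ and $\|E\|=O(\varepsilon)$ everywhere, while $|p_1|/|p_0|\to2\sigma$ as $\varepsilon\to0$. Multiply all distances by $r/|p_0|$, as in Remark~\ref{re:scale}. For small $\varepsilon$, $E$ vanishes on the ball of radius $\delta_0r/2$ and has norm at most $\omega(\delta_0r/2)$ elsewhere. This gives the required bound and completes the proof.
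\end{proof}

Corollary~\ref{co:modulus} and Theorem~\ref{th:higher} together answer the question of the Introduction.

\begin{corollary}
Let $A$ be invertible, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(0+)=0$. For small $r$, let $\Phi(r)$ be the supremum of $d(N_X(p),p_*)/r$ over all problems of type $A$ with $i_{p_*}\geq1$ and $\|E(q)\|\leq\omega(d(q,p_*))$ on $B_1(p_*)\setminus\{p_*\}\subset\Omega$, and over all $p$ with $d(p,p_*)=r$. Then $\lim_{r\to0}\Phi(r)=0$ if and only if $n\leq2$ or $A$ is scalar.
\end{corollary}

\begin{remark}
The constant $2$ in $2\mu(A)$ cannot be increased. Let $n\geq3$ and let $A$ be symmetric positive definite with $0<\mu=\mu(A)<1/4$. Then $\|\lambda A-I\|=\mu$ for a suitable $\lambda$, so Theorem~\ref{th:higher} and Lemma~\ref{le:scalar} give
$$
2\mu\leq\liminf_{r\to0}\Phi(r)\leq\limsup_{r\to0}\Phi(r)\leq2\mu\,\frac{1+\mu}{(1-\mu)^2}.
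$$
\end{remark}

We close this section with the stronger {\it radial Lipschitz condition}
\begin{equation}\label{eq:radial}
\big\|A^{-1}\big[E(\exp_{p_*}tu)-E(\exp_{p_*}su)\big]\big\|\leq L\,(t-s),\qquad|u|=1,\quad0\leq s\leq t .
\end{equation}
If $X$ is defined on $\m$, $i_{p_*}=\infty$ and \eqref{eq:radial} holds, then Newton's method converges to $p_*$ from every point at distance less than $2/((2+K_{p_*})L)$; see \cite{Ferreira2012} and \cite[Theorem 4]{Bittencourt2013}. The next theorem shows that no positive radius depending only on $A$ and $L$ can replace this one.

\begin{theorem}\label{th:radial}
Let $A=\diag(1,1,-1)$ and $L,r>0$. There is a problem of type $A$, with $X$ smooth on $\m$ and $i_{p_*}=\infty$, which satisfies \eqref{eq:radial} and has a Newton sequence with $d(p_j,p_*)=r$ for all $j\geq0$.
\end{theorem}
\begin{proof}
Let $m$ be large and then let $\eta\in(0,1/2)$ be small. Take a smooth nondecreasing function $\Psi$, equal to $1$ on $(-\infty,-1]$ and to $m$ on $[1,\infty)$, with $\Psi(0)=2$ and $\Psi'(0)>0$. In cylindrical coordinates $(\rho,\vartheta,z)$, give $\R^3$ the metric
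$$
d\rho^2+W^2d\vartheta^2+dz^2,\qquad W:=\rho\,\Psi\big((\rho z-1)/\eta\big).
$$
It is Euclidean near the axis. The frame $e_1=\partial_\rho$, $e_2=\partial_\vartheta/W$, $e_3=\partial_z$ is parallel in the directions $e_1$ and $e_3$. Hence the rays from $p_*=0$ are unit speed geodesics along which the frame is parallel, and the radial transport of $A$ has matrix $A$ in this frame. The field $X_0=\rho e_1-ze_3$ annihilates $\rho z$, so $X_0W=W$ and $\nabla_{e_2}X_0=(X_0W/W)e_2=e_2$. Thus $X_0$ has $E\equiv0$.

Let $\gamma$ be a geodesic starting at $(\rho,z)=(1,1)$ with velocity $e_2$. Then $W^2\dot\vartheta=2$, and $\zeta=(\rho,z)$ satisfies
$$
\ddot\zeta=4W^{-3}(W_\rho,W_z),\qquad\dot\zeta(0)=0,\qquad|\dot\zeta|^2=1-4/W^2 .
$$
So $\zeta$ is even in $t$, and both its components are nondecreasing for $t\geq0$. Write $\zeta(t)=(1,1)+\eta Z(t/\eta)$. As $\eta\to0$, the equation for $Z$ converges smoothly on compact sets to
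$$
Z''=4(\Psi^{-3}\Psi')(Z_1+Z_2)\,(1,1).
$$
The solution of this equation with zero initial data moves along the diagonal and reaches $Z_1+Z_2=2$ in finite time. It follows that, at a time tending to zero with $\eta$, the point $\zeta$ lies in the region where $W=m\rho$, with velocity tending to $\sqrt{1-4/m^2}\,(1,1)/\sqrt2$. From then on $\zeta$ stays in that region, where $|\ddot\zeta|\leq4/m^2$ and the $e_2$-component of $\dot\gamma$ is at most $2/m$.

Put $p=\gamma(\sqrt2)$ and $v=-2\sqrt2\,\dot\gamma(\sqrt2)$. For small $\eta$ we obtain, with absolute constants,
$$
\zeta(\sqrt2)=(2,2)+O(1/m),\qquad v=-2(e_1+e_3)+O(1/m).
$$
In particular $X_0(p)+\nabla_vX_0=O(1/m)$. Moreover, $\exp_pv=\gamma(-\sqrt2)$ has the same coordinates $(\rho,z)$ as $p$.

Fix a smooth function $\xi(\rho,z)$ supported in $[3/2,5/2]^2$ and equal to $1$ near $(2,2)$. For $y\in\R^3$ put $Y=\xi\,(y_1e_1+y_2e_2+y_3e_3)$ and $X=X_0+Y$. On the support of $\xi$ we have $W=m\rho$, so the only nonzero covariant derivatives of the frame are $\nabla_{e_2}e_1=e_2/\rho$ and $\nabla_{e_2}e_2=-e_1/\rho$. Hence the matrix of $\nabla Y$ is linear in $y$, and its coefficients are smooth compactly supported functions of $(\rho,z)$ that do not depend on $m$ or $\eta$. So $E$ is $O(|y|)$ and is Lipschitz along rays with constant $O(|y|)$. Also $\nabla_vY=O(|y|/m)$ at $p$. Therefore the linear equation $X(p)+\nabla_vX=0$ has a solution $y=O(1/m)$.

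With this choice and $m$ large, $\nabla X$ is invertible and $N_X(p)=\exp_pv$. Rotations in $\vartheta$ preserve the metric and $X$, so all the Newton iterates of $p$ lie on the same circle around the axis as $p$. Since $d(p,0)=2\sqrt2+O(1/m)$, rescaling the metric and taking $m$ large gives the result.
\end{proof}

\section{Final Remarks}
On each fixed manifold, \eqref{eq:known} gives the asymptotic order $1+\alpha$ for a H\"older modulus of exponent $\alpha$. Our lower bounds concern what can be guaranteed from $A$ and the modulus without further knowledge of the manifold. They show that the distance at which that asymptotic regime begins can be arbitrarily small.

Two questions remain open. The first concerns linear convergence for $X=\grad f$, with $n\geq3$ and $A$ positive definite. Normalize $f(p_*)=0$, and suppose that $\|E\|\leq\varepsilon$ on a normal ball of radius $3d(p,p_*)$. Lemma~\ref{le:step} and Taylor's formula along the Newton geodesic give $f(N_X(p))\leq(\kappa-1+O(\varepsilon))f(p)$. So a convergence ball independent of the metric exists for $\kappa<2$, whereas by Theorem~\ref{th:higher} none exists for $\kappa\geq3$. We have not determined what happens for $2\leq\kappa<3$. The second question is which nonscalar matrices, in dimension at least three, admit a metric-independent superlinear estimate under \eqref{eq:radial}. The example in Theorem~\ref{th:radial} uses a saddle, and it does not settle the positive definite case.

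\end{document}
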